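# Optimal self-concordant barriers for conic convex mappings with applications to conic minimax polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a proper cone with a $\nu$-self-concordant barrier. We prove that the $K$-epigraph of every $K$-convex mapping of $n$ variables has a $(\nu+n)$-self-concordant barrier. No smoothness or compatibility condition is needed, and the dimension of $K$ does not enter. For integer $\nu$ the bound cannot be lowered, even among polynomial mappings of unrestricted degree. We then consider conic minimax convex polynomial programs whose data have no direction of linearity. Their conic relaxation has a barrier in which the polynomial nonnegativity constraint adds only $n+1$ to the parameter. These barriers involve $n$-dimensional integrals. For polynomial mappings of degree $d$ we replace the integrals by Gaussian moments and obtain the parameter $O(\nu+d^5n)$. Given a barrier oracle and a start near the central path, a deterministic method then finds $\varepsilon$-optimal solutions of both the program and its relaxation in $O(\sqrt{\nu+d^5n}\,\log(1/\varepsilon))$ Newton steps. SOS-convexity is not assumed.

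**Keywords** Conic programming · Self-concordant barriers · Convex polynomials · Minimax programs · Interior-point methods

## 1 Introduction

Let $\mathcal U\subset\mathbb R^s$ be a compact convex set with nonempty interior. Let $K\subset\mathbb R^m$ be a *proper* cone, that is, a closed convex pointed cone with nonempty interior, and let $K^\oplus$ be its dual. Suppose that $f(x,u)=f_0(x)+\sum_{i=1}^su_if_i(x)$ is a convex polynomial in $x$ for each $u\in\mathcal U$, and that $G:\mathbb R^n\to\mathbb R^m$ is a $K$-convex polynomial mapping. Let $d\ge2$ bound all degrees. Chuong and Vicente-Pérez [6] study the *conic minimax* program

$$\inf_{x\in\mathbb R^n}\Big\{F(x):=\max_{u\in\mathcal U}f(x,u)\ :\ G(x)\in-K\Big\}\tag{P$_f$}$$

and its conic relaxation

$$\sup\big\{\mu\ :\ f(\cdot,u)+\langle\lambda,G\rangle-\mu\in\mathcal P_d,\ u\in\mathcal U,\ \lambda\in K^\oplus\big\},\tag{R$_f$}$$

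where $\mathcal P_d$ is the cone of nonnegative polynomials of degree at most $d$. They prove that the two values agree under Slater or closedness conditions. For SOS-convex data and suitable $\mathcal U$ and $K$, they turn (R$_f$) into a semidefinite program. They close by asking for numerical schemes for their exact relaxations.

Interior-point schemes rest on self-concordant barriers, so the underlying question is the following. If $K$ has a barrier $B$ with parameter $\nu$, what barrier does the $K$-epigraph $\{(x,z):z-G(x)\in K\}$ have? The function $B(z-G(x))$ does not work. For example, the second and third derivatives of $-\log(1-x^4)$ behave like $12x^2$ and $24x$ near the origin, so no multiple of it is self-concordant.

Two general answers are known. The composition rule of Nesterov and Nemirovskii [11, Sect. 5.1] requires $G$ to be *compatible* with its domain, meaning that its third derivative is controlled by its second. On all of $\mathbb R^n$ this allows only quadratic mappings. Zhang [16] recently used compatibility for a cubic on its convexity region. The universal and entropic barriers [3, 5, 10, 11] need no such condition, but they ignore $B$ and give the parameter $n+m$. This can be far larger than $\nu+n$, since $\nu=2$ for a Lorentz cone of any dimension.

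Barriers with parameter close to the number of variables have also been constructed for affine constraints over the orthant [9] and the semidefinite cone [14]. Slot, Steurer and Wiedmer [13] minimize a convex polynomial over a polyhedron in polynomial time by the ellipsoid method.

The main aim of this work is to remove the compatibility condition at the smallest possible cost. We prove the following.

1. The $K$-epigraph of *any* $K$-convex mapping on an open convex subset of $\mathbb R^n$ has a barrier with parameter $\nu+n$ (Theorem 3.1). For integer $\nu$ this is optimal, even among polynomial mappings of unrestricted degree (Proposition 3.2).
2. If the data have no direction of linearity, the constraint involving $\mathcal P_d$ in (R$_f$) adds only $n+1$ to the barrier parameter, whatever $d$, $s$ and $m$ are (Corollary 3.4).
3. For polynomial mappings, the integrals in these barriers can be replaced by Gaussian moments, with parameter $O(\nu+d^5n)$ (Theorem 4.4). Given a barrier oracle and a near-central start, Newton's method on an explicit function then solves (P$_f$) and (R$_f$) together (Theorem 4.5).

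Our first construction is a partial version of the entropic barrier of Bubeck and Eldan [3]: we integrate over the nonlinear variables only and keep the given barrier for the cone. Its parameter is bounded through the varentropy inequality, as in Chewi [5]. The new step is self-concordance. We add an independent exponential variable whose second cumulant equals the second derivative of the given barrier and whose third cumulant bounds the third derivative. The sum is a concave function of a log-concave random vector, so van Zwet's comparison of skewness [15] applies.

Section 2 collects preliminaries and proves this inequality. Section 3 constructs the optimal barriers. Section 4 gives the Gaussian version and its application to conic minimax programs. Section 5 contains concluding remarks.

## 2 Preliminaries and a third-derivative inequality

A mapping $G$ on a convex set is *$K$-convex* if $\langle\lambda,G\rangle$ is convex for every $\lambda\in K^\oplus$. If $K$ is pointed and the domain is open, then $G$ is continuous, because $K^\oplus$ spans $\mathbb R^m$.

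We call a polynomial mapping $G$ *fully nonlinear* if it has no direction of linearity, that is, no $v\ne0$ satisfies $D^2G(x)[v,v]=0$ for all $x$. A fully nonlinear convex polynomial is coercive. Otherwise it would be nonincreasing on all lines in some direction, and a nonincreasing convex polynomial of one variable is affine. Recall also that a coercive convex function grows at least linearly.

If $K$ is pointed and $G$ is $K$-convex, a direction of linearity satisfies $D^2G(x)[v,\cdot]=0$ for all $x$. Hence these directions form a subspace, on which

$$G(x+v)=G(x)+DG(0)v.\tag{1}$$

Primes denote derivatives at a given point along a given direction $h$. A convex $C^3$ function $\beta$ on an open convex set is *self-concordant* if it tends to $+\infty$ at every boundary point and

$$|\beta'''|\le2(\beta'')^{3/2}.\tag{2}$$

It is a *$\nu$-barrier*, for its domain or the closure of its domain, if also $(\beta')^2\le\nu\beta''$. The local norm at $\xi$ is $\|h\|_\xi=(\beta'')^{1/2}$. We use the following facts from [11, Ch. 2].

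* **(S1)** If $|t|\,\|h\|_\xi<1$, then $\xi+th$ lies in the domain of $\beta$.
* **(S2)** If $B$ is a $\nu$-barrier for a closed convex set $Q$, then $\langle\nabla B(\sigma),\tilde\sigma-\sigma\rangle\le\nu$ for all $\tilde\sigma\in Q$. Moreover $\|k\|_\sigma\le-\langle\nabla B(\sigma),k\rangle$ for every recession direction $k$ of $Q$.
* **(S3)** Let $\beta$ be self-concordant with positive definite Hessian. Then $\beta_*(\theta):=\sup_\xi\{-\langle\theta,\xi\rangle-\beta(\xi)\}$ is finite exactly on the range of $-\nabla\beta$. It is self-concordant there with positive definite Hessian, and $\beta_{**}=\beta$. The function $\beta$ is a $\nu$-barrier if and only if $\nabla^2\beta_*(\theta)[\theta,\theta]\le\nu$ for all $\theta$ in this range.
* **(S4)** If $Q$ contains no line and has recession cone $K$, then a barrier $B$ for $Q$ has positive definite Hessian, and the domain of $B_*$ is $\operatorname{int}K^\oplus$.

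We also need two results on log-concave densities. Marginals of log-concave functions are log-concave [12]. If a random vector $x\in\mathbb R^n$ has density proportional to $e^{-V}$, where $V$ is convex and may take the value $+\infty$, then the varentropy inequality holds (see [7]):

$$\operatorname{Var}V(x)\le n.\tag{3}$$

Write $c_3(Y)=\mathbb E(Y-\mathbb EY)^3$. For affine $Y$, the next lemma is the inequality used in [3]. The crossing argument is van Zwet's [15].

**Lemma 2.1** (Skewness of concave functions) *Let $Y$ be a concave function of a random vector with log-concave density, and let $\mathbb E|Y|^3<\infty$. Then $c_3(Y)\le2(\operatorname{Var}Y)^{3/2}$.*

*Proof* We may assume that $Y$ has mean $0$ and variance $1$. By [12], the function $t\mapsto\mathbb P(Y>t)$ is log-concave. Hence
$$\varphi(r):=\sup\{t:\mathbb P(Y>t)\ge e^{-r}\},\qquad r>0,$$
is concave and nondecreasing. The variable $Y$ has the law of $\varphi(Z)$, where $Z$ is standard exponential. Put $\ell(r)=r-1$. Then $\ell(Z)$ has mean $0$, variance $1$ and third moment $2$.

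The set $\{\varphi\ge\ell\}$ is a nonempty interval with endpoints $0\le r_1\le r_2\le\infty$. Put $t_i=\ell(r_i)$. If $r_2=\infty$, then $(\varphi-t_1)^2-(\ell-t_1)^2$ is nonnegative with mean zero. This forces $\varphi=\ell$, and we are done.

If $r_2<\infty$, take a monic cubic $\chi$ with $\chi'(t)=3(t-t_1)(t-t_2)$. Since $\varphi(r_2)=t_2$, monotonicity gives
$$\varphi\le\ell\le t_1\ \text{ on }(0,r_1),\qquad t_1\le\ell\le\varphi\le t_2\ \text{ on }(r_1,r_2),\qquad t_2\le\varphi\le\ell\ \text{ on }(r_2,\infty).$$
In each case $\chi(\varphi)\le\chi(\ell)$. Taking expectations, the terms of degree at most two cancel, and $\mathbb EY^3\le2$. □

**Proposition 2.2** (Self-concordance with a Laplace term) *Let $\beta$ be self-concordant on an open convex set $\Xi$. Let $V_\xi$ be functions on an open convex set $X$ that depend affinely on $\xi$ and are convex for $\xi\in\Xi$. Put*
$$\Lambda(\xi)=\log\int_Xe^{-V_\xi(x)}\,dx.$$
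*Then $\beta+\Lambda$ satisfies (2) on every open subset of $\Xi$ on which $\Lambda$ is finite.*

*Proof* Fix a point $\xi$ of such a subset and a direction $h$. Write $V_{\xi+th}=V-tW$ and $r=\|h\|_\xi$. Let $x$ have density proportional to $e^{-V}$. As a log-Laplace transform, $\Lambda$ is smooth, and
$$\Lambda'=\mathbb EW,\qquad\Lambda''=\operatorname{Var}W,\qquad\Lambda'''=c_3(W).\tag{4}$$

By (S1), $V-tW$ is convex whenever $t>0$ and $tr<1$. Dividing by $t$ and letting $1/t\downarrow r$ shows that $rV-W$ is convex. This includes the case $r=0$.

Let $Z$ be a standard exponential variable independent of $x$, and put $y=V(x)+Z$. The pair $(x,y)$ has density proportional to $e^{-y}$ on the epigraph of $V$, so it is log-concave. The variable
$$Y:=W(x)+rZ=ry-(rV-W)(x)$$
is a concave function of $(x,y)$. By independence,
$$\operatorname{Var}Y=\Lambda''+r^2=(\beta+\Lambda)'',\qquad c_3(Y)=\Lambda'''+2r^3\ge(\beta+\Lambda)'''.$$
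Lemma 2.1 gives the upper bound in (2). Replacing $h$ by $-h$ gives the lower bound. □

## 3 Optimal barriers for conic convex mappings

We state the main theorem for a convex set $Q$ with recession cone $K$, which is the setting of the classical composition rule. The choice $Q=K$ gives the $K$-epigraph.

**Theorem 3.1** (Composition without compatibility) *Let $Q\subset\mathbb R^m$ be a closed convex set with nonempty interior that contains no line. Let $K$ be its recession cone, and let $B$ be a $\nu$-barrier for $Q$. Let $X\subset\mathbb R^n$ be nonempty, open and convex, and let $G:X\to\mathbb R^m$ be $K$-convex. Then*
$$\mathcal E=\{(x,z):x\in X,\ z-G(x)\in\operatorname{int}Q\}$$
*has a $(\nu+n)$-barrier. If $\mathcal E$ contains no line, one such barrier is $\Psi_*$, where*
$$\Psi(y,\lambda)=B_*(\lambda)+\log\int_X\exp\big(-\langle y,x\rangle-\langle\lambda,G(x)\rangle\big)\,dx.\tag{5}$$

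*Proof* The set $\mathcal E$ is open and convex. Its lineality space $N$ meets $\{0\}\times\mathbb R^m$ trivially, because $Q$ contains no line. Hence $\mathbb R^n\times\mathbb R^m=N\oplus(S\times\mathbb R^m)$ for some subspace $S\subset\mathbb R^n$. A barrier for the set obtained by restricting $G$ to $X\cap S$ extends to $\mathcal E$, constant along $N$. We may therefore assume that $\mathcal E$ contains no line.

Write $\theta=(y,\lambda)$ and $V_\theta(x)=\langle y,x\rangle+\langle\lambda,G(x)\rangle$. Let $\Lambda(\theta)$ be the second term of (5).

*The domain of $\Psi$.* Let $C$ be a line-free convex set with nonempty interior. Then $\int_Ce^{-\langle\theta,w\rangle}dw$ is finite exactly when $\theta$ is positive on all nonzero recession directions of $\operatorname{cl}C$. Indeed, in that case $\langle\theta,w\rangle$ grows linearly on $C$. Otherwise the integrand is bounded away from zero on a half-cylinder in $C$. These $\theta$ form a nonempty open convex cone.

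The substitution $z=G(x)+\sigma$ gives
$$\int_{\mathcal E}e^{-\langle\theta,w\rangle}\,dw=e^{\Lambda(\theta)}\int_Qe^{-\langle\lambda,\sigma\rangle}\,d\sigma.$$
By (S4), the right side is finite exactly when $\Psi(\theta)$ is finite. Thus the domain of $\Psi$ is nonempty, open and convex. By Fatou's lemma, $\Psi$ is lower semicontinuous on the whole space, so it tends to $+\infty$ at the boundary of its domain.

*Self-concordance.* Apply Proposition 2.2 with $\Xi=\mathbb R^n\times\operatorname{int}K^\oplus$ and $\beta(\theta)=B_*(\lambda)$. It shows that $\Psi$ is self-concordant. Suppose that $\Psi''=0$ along $h=(h_y,h_\lambda)$. Then $h_\lambda=0$, and (4) gives $\operatorname{Var}\langle h_y,x\rangle=0$. Hence $h=0$, and the Hessian of $\Psi$ is positive definite.

*The parameter.* By (4), (S3) and (3),
$$\nabla^2\Psi(\theta)[\theta,\theta]=\nabla^2B_*(\lambda)[\lambda,\lambda]+\operatorname{Var}V_\theta\le\nu+n.$$
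By (S3), $\Psi_*$ is a $(\nu+n)$-barrier for the range of $-\nabla\Psi$.

*The domain of $\Psi_*$.* We have $-\nabla\Psi(\theta)=\mathbb E\,(x,G(x)+\sigma)$, where $x$ has density proportional to $e^{-V_\theta}$ and $\sigma=-\nabla B_*(\lambda)\in\operatorname{int}Q$. This is a mean of points of $\mathcal E$, so it lies in $\mathcal E$.

Conversely, let $w=(\bar x,\bar z)\in\mathcal E$. Let $\bar G$ be the average of $G$ over a ball $O\subset X$ centered at $\bar x$. If $O$ is small enough, then $\bar\sigma=\bar z-\bar G\in\operatorname{int}Q$. Jensen's inequality and the definition of $B_*$ give
$$\Psi(\theta)\ge-\langle\theta,w\rangle+\log\operatorname{vol}O-B(\bar\sigma)\qquad\text{for all }\theta.$$
Thus $\Psi_*(w)<\infty$, and the domain of $\Psi_*$ is $\mathcal E$. □

For a matrix-convex mapping with values in the symmetric $k\times k$ matrices, the theorem gives the parameter $n+k$ in place of $n+k(k+1)/2$. For a Lorentz cone it gives $n+2$. In particular, by restriction to a hyperplane, $\{(x,z):\|z\|<\phi(x)\}$ has an $(n+2)$-barrier for every positive concave function $\phi$ on $X$, in any dimension of $z$.

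The next proof adapts the lower bound for the orthant in [11, Sect. 2.3].

**Proposition 3.2** (Optimality) *Let $\nu,n\ge1$ be integers, and let $\vartheta<\nu+n$. For all sufficiently large even $d$, the $\mathbb R^\nu_+$-epigraph of $G(x)=(\sum_ix_i^d,0,\dots,0)$ has no $\vartheta$-barrier.*

*Proof* Put $N=\nu+n$. Choose $\varepsilon>0$ and $T>1$ with
$$N\Big(\frac1{1+\varepsilon}-\frac{1+\vartheta}T\Big)>\vartheta.\tag{6}$$
Choose $\alpha<1$ with $\alpha(1+\varepsilon/T)>1$. Use the affine coordinates $y\in\mathbb R^N$ given by
$$x_i=\alpha(y_i/T-1),\qquad z_1=y_{n+1}+n\alpha^d,\qquad z_j=y_{n+j}\quad(j\ge2).$$
The epigraph contains $[0,2T]^N$. For large $d$ it contains none of the points $\mathbf 1-(1+\varepsilon)e_i$, where $\mathbf 1=(1,\dots,1)$.

Suppose that $\Phi$ is a $\vartheta$-barrier, and put $\phi_i(t)=\Phi(\mathbf 1+te_i)$. By (S1), $\phi_i''(t)\ge(1+\varepsilon+t)^{-2}$ on $[0,T-1]$. By (S2), $\phi_i'(T-1)\le\vartheta/T$. Integration gives
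$$-\phi_i'(0)\ge\frac1{1+\varepsilon}-\frac{1+\vartheta}T.$$
But (S2), applied to the points $\mathbf 1$ and $0$, gives $-\sum_i\phi_i'(0)\le\vartheta$. This contradicts (6). □

For fixed even $d\ge4$, growth in $n$ is still necessary. Every barrier for the $\ell_d$ ball, which is a slice of this epigraph, has parameter $\Omega(n^{1-2/d})$ [2, Lemma 11].

We now turn to the constraint in the relaxation (R$_f$).

**Theorem 3.3** (Barrier for a nonnegativity constraint) *Let $\beta$ be a $\nu$-barrier for a closed convex set $\Xi$ with nonempty interior. Let $p_\xi:\mathbb R^n\to\mathbb R$ depend affinely on $\xi$. Assume that $p_\xi$ is convex for $\xi\in\Xi$ and coercive for $\xi\in\operatorname{int}\Xi$. Then*
$$\beta(\xi)+\log\int_{\mathbb R^n}\big(p_\xi(x)-\mu\big)^{-(n+1)}\,dx\tag{7}$$
*is a $(\nu+n+1)$-barrier for $\{(\xi,\mu):\xi\in\Xi,\ p_\xi\ge\mu\text{ on }\mathbb R^n\}$.*

*Proof* The function $\xi\mapsto\min p_\xi$ is finite and concave on $\operatorname{int}\Xi$, hence continuous there. So the interior of the set is given by $\xi\in\operatorname{int}\Xi$ and $\mu<\min p_\xi$. At such a point $p_\xi(x)-\mu\ge c(1+\|x\|)$ for some $c>0$, and the integral is finite.

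The perspective $V_{\xi,\mu}(t,y)=t\,(p_\xi(y/t)-\mu)$ is convex on $(0,\infty)\times\mathbb R^n$. The substitution $y=tx$ gives
$$\iint e^{-V_{\xi,\mu}}\,dy\,dt=n!\int(p_\xi(x)-\mu)^{-(n+1)}\,dx.$$
Hence (7) satisfies (2), by Proposition 2.2.

In the notation of (4), $W$ equals $t$ times a function of $x$. Given $x$, the variable $t$ has a gamma law of shape $n+1$. Therefore
$$\mathbb E[W^2\mid x]=\tfrac{n+2}{n+1}\,\mathbb E[W\mid x]^2.$$
Jensen's inequality gives $(\Lambda')^2\le(n+1)\Lambda''$. The Cauchy–Schwarz inequality then yields the parameter $\nu+n+1$.

It remains to check the boundary behavior. As $\xi$ approaches the boundary of $\Xi$, the term $\beta$ tends to $+\infty$, while the integral over the unit ball stays bounded away from zero. At any other boundary point, $p_\xi-\mu$ has a zero and is Lipschitz near it. The integral diverges there, and Fatou's lemma completes the proof. □

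Put $\widehat G=(f_0,\dots,f_s,G)$.

**Corollary 3.4** (Barrier for the conic relaxation) *Suppose that $\widehat G$ is fully nonlinear. Let $\beta_1$ and $\beta_2$ be barriers for $\mathcal U$ and $K^\oplus$ with parameters $\nu_1$ and $\nu_2$. Then*
$$\beta_1(u)+\beta_2(\lambda)+\log\int_{\mathbb R^n}\big(f(x,u)+\langle\lambda,G(x)\rangle-\mu\big)^{-(n+1)}dx$$
*is a $(\nu_1+\nu_2+n+1)$-barrier for the feasible set of* (R$_f$).

*Proof* Take $\Xi=\mathcal U\times K^\oplus$ and $p_{(u,\lambda)}=f(\cdot,u)+\langle\lambda,G\rangle$. The affine function $\xi\mapsto\nabla^2p_\xi(x)[v,v]$ is nonnegative on $\Xi$. If it vanishes at an interior point, it vanishes identically. Hence $p_\xi$ is fully nonlinear, and so coercive, for $\xi\in\operatorname{int}\Xi$. Apply Theorem 3.3. □

## 4 Extensions and applications to polynomial programs

This section replaces the integrals by exactly computable moments when the data are polynomial. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The vector $g$ is standard Gaussian in $\mathbb R^n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

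### 4.1 Gaussian barriers for conic convex polynomial mappings

Let $B$ be a $\nu$-barrier for a proper cone $K$, and let $G$ be a $K$-convex polynomial mapping of degree at most $d$. Put $\kappa=d^5$ and $\Theta=\nu+\kappa n$. For a lower triangular matrix $L$ with positive diagonal, define

$$P(x,L)=\mathbb E\,G(x+Lg),\qquad J(x,z,L)=B\big(z-P(x,L)\big)-\kappa\log\det L.\tag{8}$$

The polynomial mapping $P$ is $K$-convex, and $B$ is nonincreasing along $K$ by (S2). Thus $J$ is convex. It tends to $+\infty$ at the boundary of its open domain. By Jensen's inequality,

$$P(x,L)-G(x)\in K.\tag{9}$$

Convexity in the mean and the Cholesky factor is familiar from Gaussian variational inference [4]. Optimizing an auxiliary metric inside a barrier is an idea used in [9]. We show that $J$ is self-concordant, up to a constant factor, wherever $L$ is nearly optimal. Two dimension-free estimates are needed.

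**Lemma 4.1** *Let $\varphi\ge0$ be a polynomial of degree at most $d$, and let $\chi$ be a polynomial of degree $k$. Then*
$$\mathbb E\,\varphi(g)|\chi(g)|\le3(2d)^{k/2}\,\|\chi\|_2\,\mathbb E\varphi(g).$$

*Proof* Hypercontractivity [8, Ch. 5] gives $\|\chi\|_r\le(r-1)^{k/2}\|\chi\|_2$ for $r\ge2$, where the norms are Gaussian $L^r$ norms. Apply it to $\varphi$ with $r=4$, and use $\|\varphi\|_2\le\|\varphi\|_1^{1/3}\|\varphi\|_4^{2/3}$. This gives $\|\varphi\|_2\le3^d\|\varphi\|_1$. Hence
$$\|\varphi\|_{2d/(2d-1)}\le\|\varphi\|_1^{1-1/d}\|\varphi\|_2^{1/d}\le3\|\varphi\|_1.$$
Conclude by Hölder's inequality and the bound on $\|\chi\|_{2d}$. □

**Lemma 4.2** *Let $p$ be a convex polynomial of degree at most $d$. Put*
$$H=\mathbb E\nabla^2p(g),\qquad q(v,M)=\mathbb E\nabla^2p(g)[v+Mg,v+Mg].$$
*If $S$ and $\Omega$ are the symmetric and antisymmetric parts of $M$, then*
$$q(v,M)=q(v,S)+\operatorname{Tr}(\Omega^\top H\Omega)+2\operatorname{Tr}(SH\Omega),\tag{10}$$
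$$q(v,M)\lesssim\|H\|\big(\|v\|^2+d^4\|M\|_F^2\big).\tag{11}$$

*Proof* Gaussian integration by parts gives
$$q(v,M)=H[v,v]+\operatorname{Tr}(M^\top HM)+2\sum v_iM_{jk}\mathbb E\partial_{ijk}p+\sum M_{ik}M_{jl}\mathbb E\partial_{ijkl}p.$$
The two sums depend on $M$ only through $S$, which proves (10).

For (11), it now suffices to prove $q(0,S)\lesssim d^4\|S\|_F^2$ when $\|H\|\le1$. After a rotation, $S$ is diagonal with $|S_{11}|\ge|S_{22}|\ge\cdots$. On diagonal matrices, consider the positive semidefinite bilinear form
$$\mathcal N(A,A')=\mathbb E\nabla^2p(g)[Ag,A'g].$$

Let $\Pi_1,\Pi_2$ be projections onto disjoint sets of coordinates, of sizes at most $a$ and $b$, where $0<a\le b$. Put $g_0=g-\Pi_1g-\Pi_2g$ and
$$\psi(t_1,t_2)=\mathbb E\,p(g_0+t_1\Pi_1g+t_2\Pi_2g)-\mathbb E\,p(g_0).$$
This polynomial is convex and even in each variable. It is therefore nonnegative, and nondecreasing in $|t_1|$ and $|t_2|$. Integration by parts gives $\partial_1\psi(1,1)\le a$ and $\partial_2\psi(1,1)\le b$. In particular $\psi(1,1)\le2b$.

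We use the inequalities of Markov and Chebyshev [1]. If a polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$, then its derivative is bounded there by $d^2$, and the polynomial is bounded by $(2|t|)^d$ for $|t|\ge1$. Since $|\partial_1\psi(\cdot,1)|\le a$ on $[-1,1]$,
$$\mathcal N(\Pi_1,\Pi_1)=\partial_1^2\psi(1,1)\le d^2a.\tag{12}$$

Put $R=\max\{1,\frac12(b/a)^{1/d}\}$. As $0\le\psi(\cdot,1)-\psi(0,1)\le a$ on $[-1,1]$, Chebyshev's inequality gives $\psi(R,1)\le3b$. So $0\le\psi\le3b$ on $[-R,R]\times[-1,1]$. By Markov's inequality, $\chi(t):=\partial_1\psi(1,t)$ is at most $3bd^2/R$ on $[-1,1]$.

The polynomial $\chi$ is nonnegative on $\mathbb R$. Hence $\chi=|\rho|^2$ for a complex polynomial $\rho$ of degree at most $d/2$, and $|\rho(1)|^2\le a$. Markov's inequality for $\rho$ yields
$$|\mathcal N(\Pi_1,\Pi_2)|=|\chi'(1)|\le2|\rho(1)||\rho'(1)|\lesssim d^3\sqrt{ab}\,(a/b)^{1/(2d)}.\tag{13}$$

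Finally, let $S_j$ be the part of $S$ with indices $2^j\le i<2^{j+1}$, and put $\alpha_j=2^{j/2}\|S_j\|$. The ordering of the entries gives $\sum_j\alpha_j^2\le3\|S\|_F^2$. Each $S_j$ is $\|S_j\|$ times a convex combination of differences of two coordinate projections within its block. By (12) and (13),
$$|\mathcal N(S_j,S_l)|\lesssim d^3\,2^{-|j-l|/(2d)}\alpha_j\alpha_l.$$
Since $\sum_{k\in\mathbb Z}2^{-|k|/(2d)}\lesssim d$, summation gives $\mathcal N(S,S)\lesssim d^4\|S\|_F^2$. □

At a point of the domain of $J$, put
$$\sigma=z-P(x,L),\quad\lambda=-\nabla B(\sigma),\quad p(y)=\langle\lambda,G(x+Ly)\rangle,\quad H=\mathbb E\nabla^2p(g).$$
By (S2), $\lambda\in K^\oplus$, so $p$ is convex. Call the point *balanced* if $\|H-\kappa I\|\le\kappa/4$.

Write a direction as $h=(Lv,\zeta,LM)$ with $M$ lower triangular. Then $P''\in K$, $\langle\lambda,P''\rangle=q(v,M)$, and

$$J'=-\langle\lambda,\sigma'\rangle-\kappa\operatorname{Tr}M,\qquad J''=\|\sigma'\|_\sigma^2+q(v,M)+\kappa\sum_iM_{ii}^2.\tag{14}$$

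**Proposition 4.3** (Estimates at balanced points) *The inequality $(J')^2\le\Theta J''$ holds everywhere. At a balanced point, the Hessian of $J$ is positive definite, and*
$$|J'''|\lesssim(J'')^{3/2},\qquad\|H'\|\lesssim\kappa(J'')^{1/2}.\tag{15}$$

*Proof* The first assertion follows from (14) by the Cauchy–Schwarz inequality.

Suppose the point is balanced. Since $M$ is triangular, $\|S\|_F^2=\|\Omega\|_F^2+\sum_iM_{ii}^2$. Since $\operatorname{Tr}(S\Omega)=0$, we have $2|\operatorname{Tr}(SH\Omega)|\le\frac\kappa2\|S\|_F^2$. Therefore (10) and (14) give
$$J''\ge\|\sigma'\|_\sigma^2+q(v,S)+\tfrac\kappa4\|S\|_F^2.$$
Also $\|M\|_F^2\le2\|S\|_F^2$ and $\frac34\kappa\|v\|^2\le H[v,v]\le2q(v,S)+2q(0,S)$. Using (11) and $\kappa=d^5$, we obtain
$$d\,\|v\|^2+d^5\|M\|_F^2\lesssim J''.\tag{16}$$
In particular, $J''=0$ forces $v=0$, $M=0$ and $\sigma'=0$, hence $h=0$.

Put $w=v+Mg$. Let $\varphi\ge0$ be a polynomial of degree at most $d$. Integration by parts, Lemma 4.1 and (16) give
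$$|\mathbb E\langle w,\nabla\varphi\rangle|=\big|\mathbb E\,\varphi\,\big(\langle v,g\rangle+\langle g,Mg\rangle-\operatorname{Tr}M\big)\big|\lesssim(J'')^{1/2}\,\mathbb E\varphi.\tag{17}$$

Take $\varphi(g)=\nabla^2p(g)[w,w]$, whose mean is at most $J''$. Then
$$\langle\lambda,P'''\rangle=\mathbb E\nabla^3p(g)[w,w,w]=\mathbb E\langle w,\nabla\varphi\rangle-2\,\mathbb E\nabla^2p(g)[w,Mw].$$
The last expectation is at most $q(v,M)^{1/2}q(Mv,M^2)^{1/2}$ in absolute value. By (11) and (16), $q(Mv,M^2)\lesssim(J'')^2$. Hence $|\langle\lambda,P'''\rangle|\lesssim(J'')^{3/2}$. Now
$$J'''=D^3B[\sigma',\sigma',\sigma']-3\nabla^2B[\sigma',P'']+\langle\lambda,P'''\rangle-2\kappa\sum_iM_{ii}^3.$$
By (S2), $\|P''\|_\sigma\le q(v,M)\le J''$. So each term is $O((J'')^{3/2})$.

For a unit vector $e$, put $k_e=\mathbb E\,D^2G(x+Lg)[Le,Le]\in K$. By (S2),
$$\|k_e\|_\sigma\le\langle\lambda,k_e\rangle=H[e,e].\tag{18}$$
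With $\varphi_e=\nabla^2p[e,e]$, differentiation gives
$$H'[e,e]=-\nabla^2B[\sigma',k_e]+2H[Me,e]+\mathbb E\langle w,\nabla\varphi_e\rangle.$$
The second bound in (15) follows from (16), (17) and (18). □

**Theorem 4.4** (Gaussian barrier) *There is an absolute constant $C$ such that, if $G$ is fully nonlinear, then $C\min_LJ(x,z,L)$ is a $C(\nu+d^5n)$-barrier for the $K$-epigraph of $G$.*

By (1), the general case reduces to this one by absorbing the linear variables into $z$.

*Proof* By (9), and by letting $L\to0$, the domain of $J$ projects onto the interior of the epigraph. Fix $\lambda_0\in\operatorname{int}K^\oplus$. The polynomial $\langle\lambda_0,G\rangle$ is fully nonlinear and hence coercive. On the domain of $J$ we therefore have
$$\langle\lambda_0,z\rangle\ge\mathbb E\langle\lambda_0,G(x+Lg)\rangle\ge c_1\mathbb E\|x+Lg\|-c_2\tag{19}$$
with constants $c_1>0$ and $c_2$ depending on the data. Thus $x$ and $L$ are bounded when $z$ is bounded, and $\Phi:=\min_LJ$ is attained. By (9), $J\ge B(z-G(x))-\kappa\log\det L$. Hence $\Phi$ tends to $+\infty$ at the boundary.

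Along $(0,0,LM)$, integration by parts gives $J'=\operatorname{Tr}((H-\kappa I)M)$. At a minimizer this vanishes for all lower triangular $M$, so the symmetric matrix $H$ equals $\kappa I$. Minimizers are therefore balanced. By Proposition 4.3 and the implicit function theorem, the minimizer $L(x,z)$ is unique and of class $C^2$, and $\Phi$ is of class $C^3$.

Lift a direction in $(x,z)$ to the direction $h$ tangent to the graph of $L(x,z)$. Both $DJ$ and $D^2J[h,\cdot]$ vanish on directions that move $L$ alone. By the chain rule, the first three derivatives of $\Phi$ equal those of $J$ along $h$. Proposition 4.3 now gives the result after multiplication by an absolute constant. □

### 4.2 Applications to conic minimax convex polynomial programs

The minimization over $L$ need not be carried out separately, because Newton's method can be applied to (8) itself. Put
$$\widehat K=\{(a_0,a):a_0+\langle u,a\rangle\ge0\ \ \forall u\in\mathcal U\}\times K,\qquad e_0=(1,0,\dots,0)\in\widehat K.$$
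The cone $\widehat K$ is proper, and $\widehat G$ is $\widehat K$-convex. The elements of $\widehat K^\oplus$ with first coordinate $1$ are the vectors $(1,u,\bar\lambda)$ with $u\in\mathcal U$ and $\bar\lambda\in K^\oplus$. Problem (P$_f$) is to minimize $t$ subject to $te_0-\widehat G(x)\in\widehat K$.

Let $B$ be a $\nu$-barrier for $\widehat K$. Form $J$ from $B$ and $\widehat G$, and set
$$J_\tau(x,t,L)=\tau t+J(x,te_0,L),\qquad\tau>0.$$
The *decrement* at a point is the least $\delta$ such that $|J_\tau'|\le\delta(J_\tau'')^{1/2}$ in all directions.

**Theorem 4.5** (Solving the program and its relaxation) *There is an absolute constant $\delta_0\in(0,1)$ with the following properties. Start from a point with decrement at most $\delta_0$ for $\tau=\tau_0$. Alternate a full Newton step for $J_\tau$ with the update $\tau\leftarrow(1+\delta_0/(4\sqrt\Theta))\tau$.*

*(i) All iterates lie in the domain and have decrement at most $\delta_0$.*

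*(ii) Each iterate yields a feasible point $x$ of* (P$_f$) *and a feasible point $(u,\bar\lambda,\mu)$ of* (R$_f$) *with $F(x)-\mu\le4\Theta/\tau$. Thus the gap is at most $\varepsilon$ after $O\big(\sqrt\Theta\log(2+\Theta/(\tau_0\varepsilon))\big)$ steps.*

*(iii) Each step uses one evaluation of $\nabla B$ and $\nabla^2B$, and a number of arithmetic operations polynomial in $s+m$ and $\binom{n+d}d$.*

*Such starting points exist for every $\tau_0>0$ if $\widehat G$ is fully nonlinear and $G(x_0)\in-\operatorname{int}K$ for some $x_0$.*

*Proof* (i) Consider a point with decrement $\delta\le\delta_0$. We first show that it is balanced. Put $\eta=\|H-\kappa I\|$, and choose a unit vector $e$ with $|H[e,e]-\kappa|=\eta$. Let $M$ be the lower triangular matrix with symmetric part $ee^\top$. Along $(0,0,LM)$ we have $P'=k_e$ and $|J_\tau'|=\eta$. By (11), (14) and (18), $J''\lesssim(\kappa+\eta)^2$. Hence $\eta\lesssim\delta(\kappa+\eta)$, and $\eta\le\kappa/8$ if $\delta_0$ is small.

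The Newton direction $h$ is therefore well defined, and $J''=\delta^2$ along it. Follow the Newton segment. As long as the points remain balanced, (15) gives $J''\le4\delta^2$ along $h$ and shows that $H$ moves by $O(\kappa\delta)$. Also $J$ stays bounded, so the segment cannot reach the boundary of the domain. By continuity, for small $\delta_0$ the whole segment lies in the domain and is balanced.

A symmetric trilinear form has the same norm as its cubic form [11, Appendix 1]. So (15) shows that the Hessians along the segment agree up to a factor $1+O(\delta)$. The new gradient is the integral along the segment of the change in the Hessian, applied to $h$. The new decrement is thus $O(\delta^2)$, which is at most $\delta_0/2$ for small $\delta_0$.

Put $\gamma=\delta_0/(4\sqrt\Theta)$. Since $J'_{(1+\gamma)\tau}=(1+\gamma)J_\tau'-\gamma J'$, the decrement after the update is at most $(1+\gamma)\delta_0/2+\gamma\sqrt\Theta\le\delta_0$.

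(ii) By (9), $x$ is feasible and $F(x)\le t$. Let $\sigma'$ and $w=v+Mg$ refer to the Newton direction, and put $\lambda^+=\lambda-\nabla^2B(\sigma)\sigma'$. As $\|\sigma'\|_\sigma\le\delta$, (S2) gives
$$(1-\delta)\langle\lambda,k\rangle\le\langle\lambda^+,k\rangle\le(1+\delta)\langle\lambda,k\rangle\qquad(k\in\widehat K).\tag{20}$$
So $\lambda^+\in\widehat K^\oplus$, and $p^+(y):=\langle\lambda^+,\widehat G(x+Ly)\rangle$ is convex. Put $b=\mathbb E\nabla p^+(g)$ and $H^+=\mathbb E\nabla^2p^+(g)$. By (20), $\frac\kappa2I\preceq H^+\preceq2\kappa I$.

The Newton equations in $t$ and $x$ read
$$\langle\lambda^+,e_0\rangle=\tau,\qquad\langle b,\tilde v\rangle=-\mathbb E\nabla^2p(g)[w,\tilde v]\quad\text{for all }\tilde v.$$
The first gives $\lambda^+=\tau(1,u,\bar\lambda)$ with $u\in\mathcal U$ and $\bar\lambda\in K^\oplus$. The second gives $\|b\|\le\delta\sqrt{2\kappa}$.

Put $a=-(H^+)^{-1}b$, so that $\|a\|\le3\delta/\sqrt\kappa$. For small $\delta_0$, Lemma 4.1 gives
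$$\mathbb E\,\varphi(g)|\langle a,g\rangle|\le\mathbb E\varphi(g)\qquad(\varphi\in\mathcal P_d).\tag{21}$$
For each $y\in\mathbb R^n$, convexity shows that
$$\varphi_y(g)=p^+(y)-p^+(g)-\langle\nabla p^+(g),y-g\rangle$$
belongs to $\mathcal P_d$. Hence $\mathbb E(1+\langle a,g\rangle)\varphi_y\ge0$. Since $\mathbb E(1+\langle a,g\rangle)\nabla p^+(g)=b+H^+a=0$, this says that $p^+(y)\ge\tau\mu$ for all $y$, where
$$\mu:=\frac1\tau\,\mathbb E\Big[(1+\langle a,g\rangle)\big(p^+(g)-\langle\nabla p^+(g),g\rangle\big)\Big].\tag{22}$$
Thus $(u,\bar\lambda,\mu)$ is feasible for (R$_f$).

By Jensen's inequality, $\mathbb E\varphi_0=p^+(0)-\mathbb Ep^++\operatorname{Tr}H^+\le\operatorname{Tr}H^+$. Using (21),
$$\tau\mu=p^+(0)-\mathbb E(1+\langle a,g\rangle)\varphi_0\ge\mathbb Ep^+-2\operatorname{Tr}H^+\ge\mathbb Ep^+-4\kappa n.$$
By (20) and (S2), $\mathbb Ep^+=\tau t-\langle\lambda^+,\sigma\rangle\ge\tau t-2\nu$. Hence $F(x)-\mu\le4\Theta/\tau$.

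(iii) Expand $\widehat G(x+Ly)$ in monomials of $y$. The value of $P$, its first two derivatives in the coordinates $(v,M)$, and (22) are then finite sums of standard Gaussian moments. The Newton system has order $n(n+3)/2+1$.

Finally, under the last assumptions the domain of $J_\tau$ is nonempty. By (19), every nonzero recession direction of this domain increases $t$. Along such a ray, $(J')^2\le\Theta J''$ prevents $J'$ from staying below a negative constant, so $J_\tau$ eventually increases. Thus $J_\tau$ has a minimizer, and the decrement there is zero. □

**Remark 4.1** Variables that enter linearly need not be counted in $n$. By (1), the data can be written as $\widehat G(x)+A\tilde x$ with $\widehat G$ fully nonlinear. The feasible set of (R$_f$) is then the slice $A^\top(1,u,\lambda)=0$ of the set in Corollary 3.4. If the columns of $(e_0,A)$ are independent, parts (i) and (ii) of Theorem 4.5 hold with $z=te_0-A\tilde x$. The proof is the same, because the Newton equation in $\tilde x$ is $A^\top\lambda^+=0$.

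**Example 4.1** Let $\mathcal U=\{u:\langle u,Eu\rangle\le1\}$ with $E\succ0$, and let $K$ be the Lorentz cone in $\mathbb R^m$. For SOS-convex data of even degree $d$, [6, Theorem 4.5] gives a semidefinite relaxation with a Gram matrix of order $\binom{n+d/2}n$. Its standard barrier has a parameter at least that large.

Now assume only that the data are convex and fully nonlinear. By Corollary 3.4,
$$-\log(1-\langle u,Eu\rangle)-\log\Big(\lambda_1^2-\sum_{i\ge2}\lambda_i^2\Big)+\log\int_{\mathbb R^n}\frac{dx}{(f(x,u)+\langle\lambda,G(x)\rangle-\mu)^{n+1}}$$
is an $(n+4)$-barrier for the feasible set of (R$_f$). The cone $\widehat K$ is isomorphic to a product of two Lorentz cones. Under the Slater condition, Theorem 4.5 therefore applies with $\Theta=4+d^5n$, independently of $s$ and $m$.

## 5 Concluding remarks

Passing from a proper cone $K$ to the $K$-epigraph of a mapping of $n$ variables costs at most $n$ in the barrier parameter, and no smaller general bound is possible. For polynomial mappings, Gaussian moments make the construction explicit at the cost of a factor polynomial in the degree. This gives a numerical scheme for the relaxations of [6] that uses convexity alone and produces feasible points of (R$_f$) through (22).

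The step count in Theorem 4.5 assumes exact arithmetic, an oracle for the barrier of $\widehat K$ and a near-central starting point. We have not analyzed initialization or bit complexity, and we do not claim a lower total cost than cutting-plane methods. The factor $d^5$ is unlikely to be optimal. It would be interesting to know whether a barrier built from finitely many moments can attain the parameter $O(\nu+n)$ uniformly in the degree.
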